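# A PATH SEARCH MULTIGRID METHOD FOR THE GLOBAL MINIMIZATION OF SCALAR SEMILINEAR ENERGIES IN LINEAR WORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic multigrid method for the *global* minimization of nonconvex energies $\int_\Omega \frac12|\nabla u|^2+G(x,u)\,dx$ over scalar functions $u\in H^1_0(\Omega)$, where $\Omega$ is a convex polygon or polyhedron. The derivatives of $G$ in $u$ of orders two to four are bounded by $\lambda$, which also bounds the data at $u=0$ and the constant in a linear lower bound on $G$. On a uniformly refined mesh of width $h$ with $n$ nodes, the method returns a piecewise linear function whose energy is within $C\lambda^qh^2$ of the global minimum. It uses $C\lambda^qn$ real arithmetic operations, provided that discrete energies and gradients can be evaluated exactly at linear cost. The exponent $q$ is an absolute constant. No initial guess is needed, and the minimizers may be degenerate or nonunique. The main device is to make a simple model coherent with the objective along a monotone path instead of at a point. We also show that the corresponding approximation problem for functions with two components is NP-hard, even when $\lambda$ and the inverse accuracy are polynomially bounded.

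**Key words.** global optimization, nonconvex variational problems, multigrid/multilevel method, submodular functions, optimal complexity

**AMS subject classifications.** 65K10, 65N55, 90C26, 90C27

## 1. Introduction.

A multigrid method solves a linear elliptic problem to discretization accuracy with work proportional to the number of unknowns. Multigrid optimization seeks the same efficiency for minimization problems in function spaces. We study the problem

$$\min_{u\in\mathcal V}\ \mathcal F(u):=\int_\Omega \tfrac12|\nabla u|^2+G(x,u)\,dx,\qquad \mathcal V=H^1_0(\Omega),\quad \Omega\subset\mathbb R^d,\quad d\in\{2,3\}, \tag{1.1}$$

where $G(x,\cdot)$ need not be convex. Phase field energies in heterogeneous media are typical examples. They can have many local minimizers whose energies are too close to be ranked on a coarse grid.

Nash [20] introduced a multigrid framework in which each coarse objective receives a linear correction that makes its gradient agree with that of the finer level. Wen and Goldfarb [27], whose paper is our starting point, found a line search condition under which this recursion yields descent directions for nonconvex problems. They proved that the finest level gradients tend to zero. In their experiments on a semilinear problem, the full multigrid variant needed only one evaluation on each of the finest levels. Recursive trust region and regularization methods are analyzed in [13, 7]. For nonconvex objectives, all of these results concern stationary points. Mesh-independent rates and optimal work bounds for reaching a global minimizer are known under convexity or monotonicity assumptions [25, 8, 6].

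Global minimizers of scalar problems can be computed by other means. Graph constructions [16] and functional lifting [23, 18] give a convex problem with one unknown for each pair of a grid node and a *label*, that is, a discrete value of $u$. With $n$ nodes and a label spacing equal to the mesh width, the lifted problem already has order $n^{1+1/d}$ unknowns. The underlying structure is submodularity. The general methods for continuous submodular functions in [4, 2] have a cost that is at least the number of variables times a positive power of the inverse accuracy. Moment relaxations [10] converge for a class of polynomial integrands, at the price of a hierarchy of semidefinite programs. We know of no earlier method that reaches the global minimum of (1.1) to discretization accuracy in linear work.

In this paper we construct one. Let $\Omega$ be a convex polygon or polyhedron, let $G$ satisfy the bounds of Assumption 2.1 with constant $\lambda$, and count work as in Assumption 2.2. Theorem 3.7 shows that a finite element function $u$ with

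$$\mathcal F(u)\le\min_{\mathcal V}\mathcal F+\epsilon\quad\text{can be computed in}\quad C\lambda^q\epsilon^{-d/2}\ \text{operations}. \tag{1.2}$$

For $\epsilon$ of order $h^2$ this is $O(n)$. For piecewise linear elements on uniformly refined meshes, the power of $\epsilon$ cannot be improved even for the Poisson problem. The polynomial dependence on $\lambda$ is an essential part of the result. The Hessian of $\mathcal F$ can have order $\lambda^{d/2}$ negative eigenvalues, so an exhaustive search over the nonconvex directions would take exponential time.

The proof has three parts.

1. We reduce (1.1) exactly to a problem in $O(\lambda^{d/2})$ local averages. Finite-dimensional reductions are classical [1], and the use of local averages to restore coercivity appears in [3]. What we add is that the reduced function is submodular, and that the logarithms of its couplings (the negated mixed derivatives) are Lipschitz continuous.
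2. We evaluate the reduced function along an entire path at the cost of a bounded number of fine grid solves. This uses the multilevel interpolation principle of Heinrich [15].
3. We replace the linear correction of [20, 27] by a *separable* correction computed along a monotone path. The corrected model is minimized globally by a maximum flow, and the flow determines the next path. Linearization along a chain goes back to Edmonds [9] and is used iteratively in [19]. Our network is a sparse version of Ishikawa's [16], and our use of its residual graph is modeled on [22].

Section 2 describes the method, and section 3 proves (1.2). Section 4 shows that the order of the work is optimal and that the problem is NP-hard for systems. Section 5 discusses the limitations of the result.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $|\cdot|$ for Euclidean norms and the operator norms they induce. Primes on $G$ denote derivatives in its second argument. Constants $C$ depend only on $\Omega$ and the mesh family. The notation $a\lesssim b$ means $a\le C\lambda^qb$ with an absolute constant $q$. Both $C$ and $q$ may change from line to line.

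## 2. A path search multigrid method.

### 2.1. A framework for global minimization.

Let $\mathcal V_0\subset\mathcal V_1\subset\cdots\subset\mathcal V$ be the continuous piecewise linear spaces on shape-regular, quasi-uniform simplicial meshes obtained by uniform refinement. Level $\ell$ has mesh width $h_\ell=2^{-\ell}h_0$ and dimension $n_\ell\asymp h_\ell^{-d}$. As in [27], the discrete objective $f_\ell$ is the restriction of $\mathcal F$ to $\mathcal V_\ell$, written in the nodal basis.

*Assumption* 2.1. The domain $\Omega$ is a bounded convex polygon or polyhedron. The function $G(x,s)$ is measurable in $x$ and $C^4$ in $s\in\mathbb R$. For a known $\lambda\ge2$ and all $x,s$,

$$|G(x,0)|+|G'(x,0)|\le\lambda,\qquad |\partial_s^jG(x,s)|\le\lambda\ \ (j=2,3,4),\qquad G(x,s)\ge-\lambda(1+|s|).$$

*Assumption* 2.2. Real arithmetic operations, comparisons, square roots, and rounding have unit cost. An exact evaluation of $f_\ell$ and $\nabla f_\ell$ costs at most $Cn_\ell$.

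The method accesses $G$ only through these evaluations. They can be carried out at the stated cost if, for example, $G$ is a piecewise polynomial of bounded degree with boundedly many polyhedral pieces. The double-well potential $\delta^{-2}(s^2-1)^2$, continued smoothly with quadratic growth outside $[-2,2]$, satisfies Assumption 2.1 with $\lambda=O(\delta^{-2})$.

Let $H=\kappa\lambda^{-1/2}$, where $\kappa\le1/21$ depends only on $d$ and is fixed in Lemma 3.2. Let $K_1,\dots,K_m$ be the cells of the grid $H\mathbb Z^d$ that lie in $\Omega$ at distance at least $3H$ from $\partial\Omega$. Then $m\le C\lambda^{d/2}$. Increasing $\lambda$ to a constant depending on $\Omega$ if necessary, we assume $m\ge2$. Put

$$\chi_i=H^{-d/2}\mathbf 1_{K_i},\qquad (Bv)_i=(v,\chi_i),\qquad Q=B^*B,\qquad\beta=2\lambda.$$

Thus $Q$ is the orthogonal projection onto the span of the $\chi_i$. For $y\in\mathbb R^m$ define

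$$J(u,y)=\mathcal F(u)+\tfrac\beta2|Bu-y|^2,\qquad \Phi(y)=\min_{u\in\mathcal V}J(u,y),\qquad\Phi_\ell(y)=\min_{u\in\mathcal V_\ell}J(u,y). \tag{2.1}$$

The Hessian of $J(\cdot,y)$ at $u$ is the bilinear form

$$a_c(v,v')=(\nabla v,\nabla v')+(cv,v')+\beta\,Bv\cdot Bv'$$

with $c=G''(\cdot,u)$.

LEMMA 2.3. *If $\|c\|_\infty\le2\lambda$, then $a_c(v,v)\ge\frac12\|\nabla v\|^2$ on $\mathcal V$. Hence the problems in (2.1) have unique solutions $u(y)$ and $u_\ell(y)$. Moreover, there is an integer $\bar y\le C\lambda$ such that $\min_Y\Phi=\min_{\mathcal V}\mathcal F$ for $Y=[-\bar y,\bar y]^m$.*

*Proof.* Every point of $\Omega$ outside the cells $K_i$ is within $5H$ of $\partial\Omega$. On a convex domain, Hardy's inequality states that $\|v/\operatorname{dist}(\cdot,\partial\Omega)\|\le2\|\nabla v\|$ [17]. Together with Poincaré's inequality on each cell, this gives $\|v-Qv\|^2\le101H^2\|\nabla v\|^2$. Therefore

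$$a_c(v,v)\ge\|\nabla v\|^2-2\lambda\|v-Qv\|^2\ge(1-202\kappa^2)\|\nabla v\|^2\ge\tfrac12\|\nabla v\|^2.$$

The direct method gives a minimizer $u^*$ of $\mathcal F$. The inequality $\mathcal F(u^*)\le\mathcal F(0)$ and the lower bound on $G$ yield $|Bu^*|\le\|u^*\|\le C\lambda$. Finally, $\Phi\ge\min\mathcal F$ everywhere, with equality at $Bu^*$. □

### 2.2. Coherence along a path.

We will divide $Y$ into cubes on which a slightly perturbed and rescaled version of $\Phi$ satisfies the following condition.

CONDITION 2.4. *The function $\varphi\in C^2([0,1]^m)$ satisfies $|\nabla^2\varphi|\le1$. Numbers $\mu\in(0,1]$ and $w_{ij}=w_{ji}\in[\mu,2]$ are known such that $|\partial_i\partial_j\varphi+w_{ij}|\le\theta w_{ij}$ on $[0,1]^m$ for all $i\ne j$, where*

$$\eta=28m^2\bigl(1+\ln(7m^2/\mu)\bigr),\qquad\theta=\frac1{m^2\eta}. \tag{2.2}$$

The pure second derivatives may have either sign, so $\varphi$ can have many local minima.

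For an integer $k\ge1$, let $Z_k=\{0,\dots,k\}^m$ and $\psi(z)=k^2\varphi(z/k)$. A *threshold* is a pair $(i,a)$ with $1\le i\le m$ and $1\le a\le k$. We identify $z\in Z_k$ with the set $[z]=\{(i,a):a\le z_i\}$.

A *staircase* $\sigma$ is a path from $0$ to $(k,\dots,k)$ whose steps are unit coordinate vectors $e_i$. Each step adds one threshold. A staircase is therefore the same as a total order $\prec$ on the thresholds with $(i,a)\prec(i,a+1)$. For a function $g$ known on $\sigma$, let $g_t$ be its increment in the step that adds the threshold $t$, and define

$$g^\sigma(z)=g(0)+\sum_{t\in[z]}g_t .$$

This function is separable and agrees with $g$ on $\sigma$.

An *inversion of type $(i,j)$* of $z$ is a pair $(i,a)\in[z]$, $(j,b)\notin[z]$ with $(j,b)\prec(i,a)$. Necessarily $i\neq j$. Let $A_{ij}(z)$ be the number of these inversions, and write

$$D_{ij}g(z)=g(z+e_i+e_j)-g(z+e_i)-g(z+e_j)+g(z).$$

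LEMMA 2.5. *For any $g:Z_k\to\mathbb R$, the difference $g(z)-g^\sigma(z)$ is a sum with one term for each inversion of $z$. The term for $(i,a),(j,b)$ equals $-D_{ij}g(z')$ at some point $z'$ with $z'_i=a-1$ and $z'_j=b-1$.*

*Proof.* Whenever a threshold outside $[z]$ immediately precedes one in $[z]$, exchange the two. The result is again a staircase, and the exchange changes $g^\sigma(z)$ by the stated term. Each inversion is exchanged exactly once. The final staircase passes through $z$, so for it $g^\sigma(z)=g(z)$. □

Our simple model of $\psi$ is

$$P(z)=\tfrac12\sum_{i<j}w_{ij}(z_i-z_j)^2 .$$

We have $D_{ij}P=-w_{ij}$, while $D_{ij}\psi$ is an average of $\partial_i\partial_j\varphi$. Hence $|D_{ij}(\psi-P)|\le\theta w_{ij}$. Define the *band* around $\sigma$ by

$$\mathcal B=\{z\in Z_k:\ w_{ij}A_{ij}(z)\le\eta\ \text{ for all }i\ne j\}.$$

Lemma 2.5 and (2.2) give the coherence relation

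$$\bigl|P(z)+(\psi-P)^\sigma(z)-\psi(z)\bigr|\le1\qquad\text{for all }z\in\mathcal B. \tag{2.3}$$

### 2.3. The path search procedure.

To obtain a sparse network we modify $P$. Let $s_{ij}=\lceil w_{ij}^{-1/2}\rceil$, so that $1\le w_{ij}s_{ij}^2\le8$. Define $\widetilde P$ by replacing each function $t\mapsto\frac12w_{ij}t^2$ in $P$ with its piecewise linear interpolant on $s_{ij}\mathbb Z$. The interpolation error for each pair lies in $[0,1]$. At points with $z_i=a-1$ and $z_j=b-1$,

$$-D_{ij}\widetilde P=\omega_{ij}(a,b):=\begin{cases}w_{ij}s_{ij}&\text{if }s_{ij}\text{ divides }a-b,\\0&\text{otherwise.}\end{cases}$$

Mixed differences telescope over rectangles. Thus, for all intervals of integers $I,I'$,

$$\sum_{a\in I,\ b\in I'}\omega_{ij}(a,b)\ge w_{ij}|I||I'|-2. \tag{2.4}$$

We say that approximate values along a path have *total error* at most $\xi$ if their errors $\varepsilon_0,\varepsilon_1,\dots$ satisfy $|\varepsilon_0|+\sum_t|\varepsilon_t-\varepsilon_{t-1}|\le\xi$. Let $\widehat\psi$ approximate $\psi$ along $\sigma$ with total error at most $1$. The model that we minimize over $\mathcal B$ is

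$$g=\widetilde P+(\widehat\psi-P)^\sigma=(\widehat\psi-P+\widetilde P)^\sigma+\sum_{\text{inversions}}\omega_{ij}(a,b), \tag{2.5}$$

where the second form follows from Lemma 2.5.

The constraints defining $\mathcal B$ can be written as implications. Indeed, $A_{ij}$ depends only on $(z_i,z_j)$. It is nondecreasing in $z_i$, nonincreasing in $z_j$, and zero if $z_i=0$ or $z_j=k$. Let $b_{ij}(a)$ be the least $t\ge0$ with $w_{ij}A_{ij}(a,t)\le\eta$. Then $z\in\mathcal B$ if and only if $z_i\ge a$ implies $z_j\ge b_{ij}(a)$ for all $i\ne j$ and all $a$.

Form a network whose nodes are a source, a sink, and the thresholds, with the following arcs:

- (a) $(i,a)\to(i,a-1)$ of infinite capacity, for $a\ge2$;
- (b) $(i,a)\to(j,b_{ij}(a))$ of infinite capacity, if $b_{ij}(a)\ge1$;
- (c) $(i,a)\to(j,b)$ of capacity $\omega_{ij}(a,b)$, if this number is positive, $(j,b)\prec(i,a)$, and $b>b_{ij}(a)$;
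- (d) for each threshold $t$, an arc of capacity $|\alpha_t|$, where $\alpha_t$ is the increment of $\widehat\psi-P+\widetilde P$ at $t$. It runs from $t$ to the sink if $\alpha_t\ge0$ and from the source to $t$ otherwise.

The finite cuts are exactly those whose source side contains the thresholds $[z]$ for some $z\in\mathcal B$, and no others. Every inversion of such a $z$ has $b>z_j\ge b_{ij}(a)$. By (2.5), the capacity of the cut is therefore $g(z)$ plus a constant. We round all finite capacities up to multiples of $1/E$, where $E$ is the number of arcs. This changes each finite cut by at most $1$.

Given a maximum flow, an arc has a residual capacity in each direction: its unused capacity forward, and its flow backward. Consider the arcs of type (c) that join some $(i,a)\in[z]$ and some $(j,b)\notin[z]$, in either orientation. Let $W_{ij}(z)$ be the sum of their residual capacities in the direction from $(i,a)$ to $(j,b)$. Put

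$$\mathcal C=\{z\in\mathcal B:\ W_{ij}(z)\le3m^2\ \text{ for all }i\ne j\}. \tag{2.6}$$

The function $W_{ij}$ has the same monotonicity and vanishing properties as $A_{ij}$, so the new constraints can also be encoded by arcs as in (b). These arcs, together with those of types (a) and (b), form the *implication graph*. A set of thresholds is closed under its arcs if and only if it equals $[z]$ for some $z\in\mathcal C$.

> **Algorithm 1** Path search, $x=PS(\varphi,w,k_{\max})$, where $k_{\max}$ is a power of 2.
>
> Step 1. Set $k=1$ and let $\sigma$ be any staircase.
>
> Step 2. Compute $\widehat\psi$ along $\sigma$ with total error at most 1.
>
> Step 3. Build the network. Compute a maximum flow and a minimum cut $z$. IF $k=k_{\max}$, RETURN $x=z/k$.
>
> Step 4. List the strongly connected components of the implication graph so that no arc points to a later component. Within each component, list the thresholds $(i,a)$ by increasing $a$. Call the resulting staircase $\sigma'$.
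>
> Step 5. Obtain a staircase $\sigma$ in $Z_{2k}$ by taking each step of $\sigma'$ twice. Set $k=2k$ and go to Step 2.

The arcs of type (a) ensure that $\sigma'$ is a staircase. The grid hierarchy enters in Step 2, which is implemented in section 3.2.

The complete method combines Algorithm 1 with a combinatorial search over cubes. Its parameters $M$, $\mu$, $\rho$, and $\tau$ are fixed in section 3.4.

> **Algorithm 2** Global multigrid method, $u=GMG(\epsilon)$.
>
> Step 1. Put $\Psi(y)=\Phi(y)-\tau\sum_{i<j}y_iy_j$. Divide $Y$ into cubes $Y_\nu=y^\nu+[0,\rho]^m$, indexed in the natural order by $\nu\in\{0,\dots,K\}^m$.
>
> Step 2. Define a function $\widetilde\Theta(\nu)$, evaluated only on request, as follows.
>
> 2.1. Put $\varphi(x)=\Psi(y^\nu+\rho x)/(M\rho^2)$ and compute weights $w_{ij}$ by finite differences.
>
> 2.2. Use Algorithm 1 to find $\widetilde y^\nu\in Y_\nu$ with $\Psi(\widetilde y^\nu)\le\min_{Y_\nu}\Psi+\tau$.
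>
> 2.3. Let $\widetilde\Theta(\nu)$ approximate $\Psi(\widetilde y^\nu)$ within $\tau$.
>
> Step 3. Find a minimizer $\nu$ of $\widehat\Theta(\nu)=\widetilde\Theta(\nu)-8\tau\sum_{i<j}\nu_i\nu_j$ by submodular function minimization.
>
> Step 4. RETURN a finite element function $u$ with $J(u,\widetilde y^\nu)\le\Phi(\widetilde y^\nu)+\tau$.

## 3. Convergence and complexity analysis.

Assumptions 2.1 and 2.2 hold throughout this section. Note that any fixed power of $m$ is $\lesssim1$. Let $Y^+=[-\bar y-2,\bar y+2]^m$.

### 3.1. The reduced function.

For $\|c\|_\infty\le2\lambda$, define a symmetric matrix $\Sigma(c)$ by

$$p^\top\Sigma(c)p=\min_{v\in\mathcal V}\ \|\nabla v\|^2+(cv,v)+\beta|Bv-p|^2. \tag{3.1}$$

If $\mathcal A_c$ is the operator of the form $a_c$, then $\Sigma(c)=\beta I-\beta^2B\mathcal A_c^{-1}B^*$. Lemma 2.3 gives $|\Sigma(c)|\le C\lambda^2$.

LEMMA 3.1. *The functions $\Phi$ and $\Phi_\ell$ are $C^3$, and $\nabla^2\Phi(y)=\Sigma(G''(\cdot,u(y)))$. On $Y^+$,*

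$$|\nabla^j\Phi|\lesssim1\quad(0\le j\le3),\qquad|\nabla^j(\Phi-\Phi_\ell)|\lesssim h_\ell^2\quad(j=0,1,3), \tag{3.2}$$

*and $\|u(y)-u(y')\|_\infty\lesssim|y-y'|$.*

*Proof.* 1. On a convex domain, $\|v\|_{H^2}\le C\|\Delta v\|$ for all $v\in\mathcal V$ with $\Delta v\in L^2$ [14]. With Lemma 2.3, this gives $\|\mathcal A_c^{-1}f\|_{H^2}\lesssim\|f\|$. By Céa's lemma and the Aubin–Nitsche argument, the $a_c$-orthogonal projection $\Pi_c$ onto $\mathcal V_\ell$ satisfies

$$\|v-\Pi_cv\|+h_\ell\|\nabla(v-\Pi_cv)\|\lesssim h_\ell^2\|v\|_{H^2}. \tag{3.3}$$

2. Write $u=u(y)$ and $u_\ell=u_\ell(y)$. Strong convexity gives $\|\nabla u\|\lesssim1$. The equation $-\Delta u=-G'(\cdot,u)-\beta B^*(Bu-y)$ then gives $\|u\|_{H^2}\lesssim1$. Subtracting the optimality conditions shows that $u_\ell=\Pi_{\bar c}u$, where $\bar c=\int_0^1G''(\cdot,u_\ell+t(u-u_\ell))\,dt$. Hence

$$\|u-u_\ell\|\lesssim h_\ell^2,\qquad0\le\Phi_\ell-\Phi\lesssim\|\nabla(u-u_\ell)\|^2\lesssim h_\ell^2.$$

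Since $\mathcal V\subset L^6$ and $G'''$ is Lipschitz in $s$, the functional $\mathcal F$ is $C^3$. By the implicit function theorem, $u$ and $u_\ell$ are $C^2$ in $y$. The formulas $\nabla\Phi=\beta(y-Bu)$ and $\nabla\Phi_\ell=\beta(y-Bu_\ell)$ show that both functions are $C^3$. They also complete the proof of (3.2) for $j\le1$.

3. Let $\dot u$ and $\dot u_\ell$ be the derivatives in a unit direction $p$, and put $c=G''(\cdot,u)$ and $c_\ell=G''(\cdot,u_\ell)$. Then

$$a_c(\dot u,v)=\beta\,p\cdot Bv\quad(v\in\mathcal V),\qquad a_{c_\ell}(\dot u_\ell,v)=\beta\,p\cdot Bv\quad(v\in\mathcal V_\ell).$$

The first equation gives the formula for $\nabla^2\Phi$. It also gives $\|\dot u\|_\infty\le C\|\dot u\|_{H^2}\lesssim1$, which proves the last assertion of the lemma. The second gives $\|\nabla\dot u_\ell\|\lesssim1$. For $v\in\mathcal V_\ell$,

$$a_c(\Pi_c\dot u-\dot u_\ell,v)=((c_\ell-c)\dot u_\ell,v)\le\lambda\|u-u_\ell\|\,\|\dot u_\ell\|_{L^4}\|v\|_{L^4}\lesssim h_\ell^2\|\nabla v\|.$$

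With (3.3), this yields $\|\dot u-\dot u_\ell\|\lesssim h_\ell^2$.

4. The minimizer in (3.1) is $\dot u$. Differentiating the minimum value in the direction $p$ gives

$$\nabla^3\Phi[p,p,p]=\int_\Omega G'''(x,u)\,\dot u^3\,dx,$$

which is $\lesssim1$ in absolute value. The same formula holds on level $\ell$. By Hölder's inequality, the two integrals differ by at most

$$\lambda\|u-u_\ell\|\,\|\dot u\|_{L^6}^3+2\lambda\|\dot u-\dot u_\ell\|\bigl(\|\dot u\|_{L^4}^2+\|\dot u_\ell\|_{L^4}^2\bigr)\lesssim h_\ell^2 .$$

Polarization completes the proof. □

The penalty $|Bu-y|^2$ is not submodular in $u$. Thus the submodularity of $\Phi$ does not follow from the usual rule for partial minimization. The next lemma obtains it by absorbing the penalty into a Green's function.

LEMMA 3.2. *If $\kappa$ is sufficiently small, depending only on $d$, then there are $R\le C\sqrt\lambda$ and $L\lesssim1$ such that, for all $i\ne j$,*

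$$-\partial_i\partial_j\Phi\ge e^{-R}\ \text{ on }Y,\qquad\ln(-\partial_i\partial_j\Phi)\ \text{ is }L\text{-Lipschitz on }Y.$$

*Proof.* Put $\gamma_{ij}(c)=-\Sigma_{ij}(c)$ for $\|c\|_\infty\le2\lambda$. Let $\Lambda=H^{-2}$, and define $\beta'$ by $1/\beta=1/\beta'+1/\Lambda$. Since $\beta=2\kappa^2\Lambda$, we have $\beta\le\beta'\le4\kappa^2\Lambda$.

1. We first derive a series for $\gamma_{ij}$. As $BB^*=I$,

$$\beta|Bv-p|^2=\min_{f\in L^2}\ \Lambda\|v-f\|^2+\beta'|Bf-p|^2 .$$

Insert this in (3.1). For $p=0$, completing the square in $f$ and using Lemma 2.3 shows that the resulting quadratic form is coercive on $\mathcal V\times L^2$. Now minimize over $v$ first. With Dirichlet boundary conditions, put

$$T=(-\Delta+c+\Lambda)^{-1},\qquad S=\Lambda T-(\beta'/\Lambda)Q.$$

We obtain

$$p^\top\Sigma(c)p=\min_{f\in L^2}\ \Lambda((I-S)f,f)-2\beta'p\cdot Bf+\beta'|p|^2,$$

and $I-S$ is coercive on $L^2$. Also $(Sf,f)\ge-4\kappa^2\|f\|^2$. The self-adjoint operator $S$ therefore has norm less than $1$, and

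$$\gamma_{ij}(c)=\frac{\beta'^2}{\Lambda}\sum_{r\ge1}(S^r\chi_j,\chi_i)\qquad(i\ne j). \tag{3.4}$$

2. We show that $S$ preserves nonnegativity. Let $\Gamma$ be the Dirichlet Green's function of $-\Delta+2\Lambda$ on $\Omega$. Since $0<c+\Lambda\le2\Lambda$, the maximum principle shows that the kernel of $T$ is at least $\Gamma$.

Let $x,x'\in\bigcup_iK_i$. The ball of radius $3H$ about $x$ lies in $\Omega$. Comparing with the Green's function of this ball and rescaling, we get

$$\Gamma(x,x'')\ge c_0H^{2-d}\qquad\text{whenever }|x-x''|\le2H, \tag{3.5}$$

where $c_0>0$ depends only on $d$. By convexity, the segment from $x$ to $x'$ stays at distance at least $3H$ from $\partial\Omega$. Apply Harnack's inequality [11, Theorem 8.20] to $\Gamma(x,\cdot)$ in at most $C/H$ overlapping balls of radius $H$, centered on this segment at distance at least $2H$ from $x$. By scaling, the Harnack constant depends only on $d$. Hence

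$$\Gamma(x,x')\ge c_0H^{2-d}e^{-C/H}. \tag{3.6}$$

Choose $\kappa$ so that $4\kappa^2\le c_0$. The kernel of $Q$ is $H^{-d}$ for two points in the same cell and zero otherwise. Cells have diameter less than $2H$. By (3.5), the kernel of $S$ is therefore nonnegative.

All terms of (3.4) are thus nonnegative. Keeping only the first and using (3.6), we find $\gamma_{ij}(c)\ge c_0\beta^2H^2e^{-C/H}$. Since also $\gamma_{ij}(c)\le C\lambda^2$, there is $R\le C\sqrt\lambda$ with

$$|\ln\gamma_{ij}(c)|\le R\qquad\text{whenever }\|c\|_\infty\le2\lambda. \tag{3.7}$$

Increasing $c$ decreases the kernel of $S$, so $\gamma_{ij}$ is nonincreasing in $c$.

3. Fix $c$ with $\|c\|_\infty\le\lambda$, and let $\phi(t)=\gamma_{ij}(c+\lambda(1-t))$ for $0\le t\le2$. Let $T_t$ and $S_t$ be the corresponding operators. Since $\|T_0\|\le1/\Lambda$ and $2\lambda<\Lambda$,

$$S_t=S_0+\Lambda\sum_{r\ge1}(\lambda t)^rT_0^{r+1}.$$

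Every coefficient has a nonnegative kernel. By (3.4) and Tonelli's theorem, $\phi$ is a power series with nonnegative coefficients that converges on $[0,2]$.

It follows that $s\mapsto\ln\phi(e^s)$ is convex and nondecreasing for $s\le\ln2$. By (3.7), its derivative for $s\le\ln\frac32$ is at most $2R/\ln\frac43\le7R$. Thus $\ln\phi$ is $14R$-Lipschitz on $[\frac12,\frac32]$.

If $\|c'-c\|_\infty\le\delta\lambda$ with $\delta\le\frac12$, monotonicity gives $\phi(1-\delta)\le\gamma_{ij}(c')\le\phi(1+\delta)$. Hence

$$|\ln\gamma_{ij}(c')-\ln\gamma_{ij}(c)|\le14R\delta.$$

Take $c=G''(\cdot,u(y))$ and $c'=G''(\cdot,u(y'))$ for nearby points $y,y'$. Lemma 3.1 allows $\delta\lesssim|y-y'|$. Since $Y$ is convex, this local Lipschitz bound holds on all of $Y$. □

### 3.2. Multigrid evaluation along a path.

LEMMA 3.3. *For $y\in Y^+$ and $0<\delta\le1$, a function $v\in\mathcal V_\ell$ with $J(v,y)\le\Phi_\ell(y)+\delta h_\ell^2$, and the value $J(v,y)$, can be computed with work $\lesssim n_\ell\ln(2/\delta)$.*

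*Proof.* The BPX preconditioner on level $j$ can be applied with work $Cn_j$, and it is spectrally equivalent to the inverse of the discrete Laplacian, uniformly in $j$ [5, 21]. In the norm $\|\nabla\cdot\|$, the function $J(\cdot,y)$ is $\frac12$-strongly convex and its gradient is $C\lambda$-Lipschitz. Hence $\lesssim1$ preconditioned gradient steps halve its optimality gap on any level. The matrix of $B$ on $\mathcal V_j$ can be assembled and applied with work $Cmn_j$, so each step costs $\lesssim n_j$.

Start from zero on level $0$, where the gap is $\lesssim1$. By (3.2), a point with gap at most $h_{j-1}^2$ on level $j-1$ has gap $\lesssim h_j^2$ on level $j$. So $\lesssim1$ steps on each level lead to a gap of at most $h_\ell^2$ on level $\ell$, with total work $\lesssim n_\ell$. A further $\lesssim\ln(2/\delta)$ steps finish the computation. □

LEMMA 3.4. *Let a polygonal path in $Y$ have $n$ vertices and length at most $m$, and let $0<\xi\le1$. The values of $\Phi$ at its vertices can be computed with total error at most $\xi$ and work $\lesssim\xi^{-d/2}+n\ln(2/\xi)$.*

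*Proof.* 1. Fix a level $N$, and write $\Phi_N=\sum_{\ell\le N}\delta_\ell$, where $\delta_0=\Phi_0$ and $\delta_\ell=\Phi_\ell-\Phi_{\ell-1}$. By (3.2), $|\nabla^3\delta_\ell|\lesssim h_\ell^2$ on $Y^+$.

For each $\ell$, cut the path into $\lesssim1/r$ pieces of length at most $r=r_\ell:=2^{-3(N-\ell)/2}$. For a piece that starts at $y$, use Lemma 3.3 to compute $\delta_\ell$ within $h_\ell^2r^3$ at the points

$$y,\qquad y+re_i,\qquad y+r(e_i+e_j)\quad(i\le j).$$

These points lie in $Y^+$. Let $\pi$ be the quadratic polynomial that interpolates the computed values.

The difference between $\pi$ and the quadratic Taylor polynomial of $\delta_\ell$ at $y$ has values $\lesssim h_\ell^2r^3$ at the interpolation points. In the variable $(\cdot-y)/r$, its coefficients are fixed linear combinations of at most four of these values. Consequently, on the piece,

$$|\nabla\pi-\nabla\delta_\ell|\lesssim h_\ell^2r_\ell^2=2^{-(N-\ell)}h_N^2.$$

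2. Add the fields $\nabla\pi$ over all levels. By (3.2) with $j=1$, the sum differs from $\nabla\Phi$ by $\lesssim h_N^2$ along the whole path. Compute $\Phi_N$ within $h_N^2$ at the first vertex. Obtain the other values by integrating the summed field along the path, which requires only differences of values of the polynomials $\pi$. The total error is $\lesssim h_N^2$. Choose the least $N$ for which this bound is at most $\xi$. Then $n_N\lesssim\xi^{-d/2}$ and $N+1\lesssim\ln(2/\xi)$.

3. Since $d\ge2$, the work for all the solves is

$$\lesssim\sum_{\ell\le N}\frac{n_\ell}{r_\ell}\ln\frac2{r_\ell^3}\lesssim n_N\sum_{j\ge0}(j+1)\,2^{-(d-3/2)j}\lesssim n_N.$$

The integration costs $\lesssim\sum_{\ell\le N}(n+1/r_\ell)\lesssim n(N+1)+n_N$. □

### 3.3. Minimization on one cube.

We now show that the band in Algorithm 1 always contains the grid points next to a global minimizer.

LEMMA 3.5. *Under Condition 2.4, Algorithm 1 returns a point $x$ with $\varphi(x)\le\min_{[0,1]^m}\varphi+3m^2/k_{\max}^2$.*

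*Proof.* Fix a global minimizer $x^*$, and let

$$Z_k^*=\{z\in Z_k:\ z_i\in\{\lfloor kx_i^*\rfloor,\lceil kx_i^*\rceil\}\ \text{for all }i\}.$$

If $kx_i^*$ is not an integer, then $0<x_i^*<1$ and $\partial_i\varphi(x^*)=0$. Taylor's theorem therefore gives

$$\psi(z)\le k^2\varphi(x^*)+m/2\qquad(z\in Z_k^*). \tag{3.8}$$

We prove by induction that $Z_k^*\subset\mathcal B$ at every stage. For $k=1$ this holds because $w_{ij}A_{ij}\le2\le\eta$. Suppose it holds at stage $k$.

1. On $\mathcal B$, the rounded cut capacity differs from $\psi$ plus a constant by at most $m^2/2+3$. Here $m^2/2$ bounds $\widetilde P-P$, and the three units come from (2.3), from $\widehat\psi$, and from rounding. Note that $m/2+2(m^2/2+3)\le3m^2$ for $m\ge2$.

Together with (3.8) and $Z_k^*\subset\mathcal B$, this has two consequences. First, the minimum cut $z$ satisfies $\psi(z)\le k^2\varphi(x^*)+3m^2$, which is the assertion of the lemma when $k=k_{\max}$. Second, the cut of every $z\in Z_k^*$ exceeds the minimum cut by at most $3m^2$.

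The excess of a cut over the maximum flow value equals the total residual capacity leaving its source side. This is at least $W_{ij}(z)$. Hence $Z_k^*\subset\mathcal C$.

2. Let $z,z'\in\mathcal C$ satisfy $z_i>z_i'$ and $z_j<z_j'$. Consider a pair $(a,b)$ with

$$z_i'<a\le z_i,\qquad z_j<b\le z_j',\qquad\omega_{ij}(a,b)>0.$$

The thresholds $(i,a)$ and $(j,b)$ form an inversion of either $z$ or $z'$. Both points lie in $\mathcal B$, so the two thresholds are joined by an arc of type (c). Its two residual capacities add up to at least $\omega_{ij}(a,b)$. One is counted in $W_{ij}(z)$ and the other in $W_{ji}(z')$. Summing over $(a,b)$ and using (2.4) and (2.6), we obtain

$$w_{ij}(z_i-z_i')(z_j'-z_j)\le6m^2+2\le7m^2. \tag{3.9}$$

3. Let $z\in\mathcal C$, and let $(i,a)\in[z]$, $(j,b)\notin[z]$ be an inversion with respect to $\sigma'$. The closed set $[z]$ is a union of strongly connected components. So the component of $(j,b)$ strictly precedes that of $(i,a)$.

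The union of all components up to that of $(j,b)$ is closed. It thus equals $[z']$ for some $z'\in\mathcal C$ with $z_i'\le a-1$ and $z_j'\ge b$. By (3.9),

$$(z_i-a+1)(b-z_j)\le X:=7m^2/w_{ij}.$$

At most $X(1+\ln X)$ pairs of positive integers have product at most $X$. By (2.2), the inversion counts $A'_{ij}$ of $\sigma'$ satisfy

$$w_{ij}A'_{ij}(z)\le\eta/4\qquad(z\in\mathcal C). \tag{3.10}$$

4. For the staircase produced in Step 5, $A_{ij}(2z)=4A'_{ij}(z)$. Every $\bar z\in Z_{2k}^*$ has $\bar z_i\le2\lceil kx_i^*\rceil$ and $\bar z_j\ge2\lfloor kx_j^*\rfloor$. The monotonicity of $A_{ij}$, the inclusion $Z_k^*\subset\mathcal C$, and (3.10) give $w_{ij}A_{ij}(\bar z)\le\eta$. This completes the induction. □

LEMMA 3.6. *At stage $k$, the network has $E=O(m^2\sqrt\eta\,k)$ arcs. Apart from Step 2 and the maximum flow computation, the stage takes $O(E)$ operations.*

*Proof.* There are $O(m^2k)$ arcs of types (a), (b), and (d). Fix $i\ne j$ and a value of $a+b$. Suppose that $(i,a)\to(j,b)$ and $(i,a-t)\to(j,b+t)$ are arcs of type (c), with $t\ge0$.

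Every pair $(a',b')\in[a-t,a]\times[b,b+t]$ then satisfies $(j,b')\prec(i,a')$ and is counted in $A_{ij}(a,b-1)$. Since $b-1\ge b_{ij}(a)$, we get $t^2\le\eta/w_{ij}\le\eta s_{ij}^2$. The differences $a-b$ of the arcs under consideration are thus multiples of $s_{ij}$ in an interval of length $2\sqrt\eta\,s_{ij}$. There are at most $2\sqrt\eta+1$ of them, and $a+b$ takes fewer than $2k$ values. This proves the bound on $E$.

For each threshold and each coordinate $j$, record how many thresholds of coordinate $j$ precede it. With these counts, $A_{ij}(a,t)$ can be updated in constant time when $a$ or $t$ increases by one. Since $b_{ij}$ is nondecreasing, one sweep computes all its values. For fixed $i,j,a$, the heads of the arcs of type (c) form an arithmetic progression in a known interval and can be listed directly.

A similar sweep finds the implications defined by $W_{ij}$, inspecting each arc a bounded number of times. Strongly connected components and their order are found in linear time. □

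### 3.4. Global minimization in linear work.

We use two results from combinatorial optimization. First, a maximum flow in a network with $E$ arcs, $O(E)$ nodes, and integer capacities at most $U$ can be computed in $O(E^{3/2}\log E\log U)$ operations [12].

Second, call $g$ *submodular* if $g(z\vee z')+g(z\wedge z')\le g(z)+g(z')$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum. On a grid this is equivalent to $D_{ij}g\le0$ for all $i\neq j$. For a $C^2$ function on a box it is equivalent to $\partial_i\partial_jg\le0$ [26]. A submodular function on $\{0,\dots,K\}^m$ can be minimized deterministically with a number of evaluations and arithmetic operations polynomial in $mK$. This is Schrijver's theorem [24] for the ring family of the sets $[\nu]$.

THEOREM 3.7. *Let $d\in\{2,3\}$, and suppose that Assumptions 2.1 and 2.2 hold. There are an absolute constant $q$ and a constant $C$, depending only on $\Omega$ and the mesh family, with the following properties.*

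1. *For every $\epsilon\in(0,1]$, Algorithm 2 returns a finite element function $u$ with $\mathcal F(u)\le\min_{\mathcal V}\mathcal F+\epsilon$, using at most $C\lambda^q\epsilon^{-d/2}$ operations.*
2. *For every level $N$, a function $u_N\in\mathcal V_N$ with $\mathcal F(u_N)\le\min_{\mathcal V}\mathcal F+C\lambda^qh_N^2$ can be computed with at most $C\lambda^qn_N$ operations.*

*Proof.* 1. *Parameters.* Let $0<\tau\le1$. By Lemma 3.1 there is $1\le M\lesssim1$, independent of $\tau$, with $|\nabla^2\Psi|\le M$ on $Y$. By Lemma 3.2, for $i\neq j$,

$$-\partial_i\partial_j\Psi=-\partial_i\partial_j\Phi+\tau\ge\max(\tau,e^{-R}),$$

and the logarithm of this function is still $L$-Lipschitz.

Set $\mu=e^{-R}/(2M)$ and define $\eta$ and $\theta$ by (2.2). Only the logarithm of $\mu$ enters there, so $\eta\lesssim1$ and $1/\theta\lesssim1$. Choose an integer $1/\rho\lesssim1$ such that $e^{L\sqrt m\rho}\le1+\theta/4$. Then $K+1=2\bar y/\rho\lesssim1$. None of these numbers depends on $\tau$.

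2. *Condition 2.4.* Fix a cube and let $\varphi$ be as in Step 2.1 of Algorithm 2. Then $|\nabla^2\varphi|\le1$ and $|\nabla\varphi|\lesssim1$. The number

$$\bar w_{ij}=\varphi(e_i)+\varphi(e_j)-\varphi(0)-\varphi(e_i+e_j)$$

is an average of $-\partial_i\partial_j\varphi$. Hence $\max(2\mu,\tau/M)\le\bar w_{ij}\le1$, and $|\partial_i\partial_j\varphi+\bar w_{ij}|\le\frac\theta4\bar w_{ij}$ on $[0,1]^m$.

Apply Lemma 3.4 to single points to compute $w_{ij}$ with $|w_{ij}-\bar w_{ij}|\le\theta\tau/(4M)$. This takes work $\lesssim\tau^{-d/2}$. Then $\frac12\bar w_{ij}\le w_{ij}\le2$ and

$$|\partial_i\partial_j\varphi+w_{ij}|\le\tfrac\theta2\bar w_{ij}\le\theta w_{ij}.$$

So Condition 2.4 holds.

3. *Work on one cube.* Let $k_{\max}$ be the least power of $2$ with $3m^2M\rho^2/k_{\max}^2\le\tau$. Then $k_{\max}\lesssim\tau^{-1/2}$, and Lemma 3.5 gives the accuracy required in Step 2.2.

At stage $k$ of Algorithm 1, the staircase corresponds to a path in $Y$ with $mk+1$ vertices and length $m\rho\le m$. Lemma 3.4 with $\xi=\rho^2/k^2$ provides $\widehat\psi$ with work $\lesssim k^d$.

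By Lemma 3.6, $E\lesssim k$. Each finite capacity is $\lesssim k$: this is clear for type (d), and $\omega_{ij}\le4$. Replace the infinite capacities by a number exceeding the sum of the finite ones, and multiply all capacities by $E$. This gives integer capacities $\lesssim k^3$. The maximum flow therefore costs $\lesssim k^{3/2}\ln^2(2k)\lesssim k^d$.

Summing over $k=1,2,4,\dots,k_{\max}$ and adding Step 2.3, we see that one value of $\widetilde\Theta$ costs $\lesssim\tau^{-d/2}$.

4. *The search over cubes.* Let $\Theta(\nu)=\min_{Y_\nu}\Psi$. If $y\in Y_\nu$ and $y'\in Y_{\nu'}$, then $y\vee y'\in Y_{\nu\vee\nu'}$ and $y\wedge y'\in Y_{\nu\wedge\nu'}$. Since $\Psi$ is submodular, so is $\Theta$.

Step 2 is deterministic, so $\widetilde\Theta$ is a well-defined function, and $|\widetilde\Theta-\Theta|\le2\tau$. It follows that $D_{ij}\widetilde\Theta\le8\tau$, and so $D_{ij}\widehat\Theta\le0$. Thus $\widehat\Theta$ is exactly submodular. Since $mK\lesssim1$, Step 3 needs $\lesssim1$ evaluations and $\lesssim1$ further operations.

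We have $|\widehat\Theta-\Theta|\lesssim\tau$, and $|\Psi-\Phi|\lesssim\tau$ on $Y$. By Lemma 2.3, the point $y=\widetilde y^\nu$ selected in Step 3 satisfies

$$\Phi(y)-\min_{\mathcal V}\mathcal F\lesssim\tau. \tag{3.11}$$

5. *Conclusion.* By (3.2) and Lemma 3.3, Step 4 can be done with work $\lesssim\tau^{-d/2}$. Its output satisfies $\mathcal F(u)\le J(u,y)\le\Phi(y)+\tau$. In view of (3.11), choosing $\tau=\epsilon/(C\lambda^q)$ with suitable $C$ and $q$ proves the first assertion.

For the second, run Steps 1–3 with $\tau=4^{-N}$, at a cost $\lesssim2^{dN}\lesssim n_N$. Then apply Lemma 3.3 on level $N$ with $\delta=1$. The result satisfies $\mathcal F(u_N)\le\Phi_N(y)+h_N^2$, and (3.2) and (3.11) complete the proof. □

*Remark* 3.8. Suppose in addition that $\mathcal F(v)-\min\mathcal F\ge\alpha\operatorname{dist}_{H^1}(v,\operatorname{argmin}\mathcal F)^2$ for all $v\in\mathcal V$. Then $u_N$ is within $\lesssim\alpha^{-1/2}h_N$ of a global minimizer in $H^1$. Neither the method nor its work bound depends on $\alpha$.

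## 4. Limits of the result.

We first record the standard fact that the size of the output already forces the order of the work.

PROPOSITION 4.1. *For $G(x,s)=-s$, every $v\in\mathcal V_\ell$ satisfies $\mathcal F(v)-\min\mathcal F\ge h_\ell^2/C$. Hence any space $\mathcal V_\ell$ that contains an $\epsilon$-minimizer has $n_\ell\ge\epsilon^{-d/2}/C$.*

*Proof.* The minimizer solves $-\Delta u^*=1$, and the gap equals $\frac12\|\nabla(u^*-v)\|^2$. On an element $T$, let $b$ be the product of the barycentric coordinates. Since $\nabla v$ is constant on $T$,

$$\int_T\nabla(u^*-v)\cdot\nabla b=\int_Tb\ge|T|/C.$$

Also $\int_T|\nabla b|^2\le C|T|h_\ell^{-2}$. The Cauchy–Schwarz inequality gives $\int_T|\nabla(u^*-v)|^2\ge h_\ell^2|T|/C$. Now sum over $T$. □

Next we show that the restriction to scalar functions is not an artifact of the method.

THEOREM 4.2. *Let $\Omega=(0,1)^2$, and consider (1.1) for $u=(u_1,u_2)\in H^1_0(\Omega)^2$, with an explicitly given $G$ whose values and partial derivatives satisfy the bounds of Assumption 2.1. Approximating $\min\mathcal F$ within $\epsilon$ is NP-hard, even when $\lambda$ and $1/\epsilon$ are polynomially bounded in the size of the instance.*

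*Proof.* 1. Let $(J_{ij})$ be the signed edge–vertex incidence matrix of a graph, padded with zeros to size $r\times r$ with $r\ge2$. The integer

$$J^*=\min_{s,s'\in\{\pm1\}^r}\sum_{i,j}J_{ij}s_is'_j$$

is $-2$ times the size of a maximum cut. It is therefore NP-hard to compute.

Let $\delta,t\in(0,1)$ be inverse powers of $r$, to be chosen below. Take a $C^2$ function $\omega:[0,1]\to[\delta,1]$ that equals $\delta$ within distance $1/(16r)$ of the points $i/r$, $0<i<r$, and equals $1$ at distance at least $1/(8r)$ from all of them. Its first two derivatives can be taken polynomially bounded in $r$. For $l=1,2$, put

$$\phi_l(x)=\sin(\pi x_1)\sin(\pi x_2)\,\omega(x_l).$$

Then $|\Delta\phi_l/\phi_l|\le\lambda'$ for some $\lambda'$ polynomial in $r$.

Let $S_{ij}$ be the square of side $1/(2r)$ centered at $((i-\frac12)/r,(j-\frac12)/r)$. Let

$$W(s)=\frac{(s^2-1)^2}{1+s^2}\ge(|s|-1)^2,\qquad\zeta(s)=\frac{2s}{1+s^2}.$$

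Fix a smooth function $U\ge0$ that vanishes on $[-1,1]$ and equals $s^2$ for $|s|\ge2$. With $v_l=u_l/\phi_l$, define

$$G=\sum_{l=1}^2\Bigl(\frac{\Delta\phi_l}{2\phi_l}u_l^2+\lambda'U(u_l)\Bigr)+\sum_{i,j}\mathbf 1_{S_{ij}}\bigl(W(v_1)+W(v_2)+tJ_{ij}\zeta(v_1)\zeta(v_2)\bigr).$$

Since $\phi_l\ge1/(4r^2)$ on the squares, the required bounds hold with $\lambda$ polynomial in $r$. For Lipschitz $v_l$, integration by parts gives

$$\int_\Omega|\nabla u_l|^2+\frac{\Delta\phi_l}{\phi_l}u_l^2=\int_\Omega\phi_l^2|\nabla v_l|^2. \tag{4.1}$$

2. Take optimal signs $s,s'$. Let $v_1=s_i$ on the $i$th vertical strip of width $1/r$ and $v_2=s_j'$ on the $j$th horizontal strip, with linear transitions where $\omega=\delta$. Then $|u_l|\le1$, and (4.1) yields

$$\min\mathcal F\le\frac{tJ^*}{4r^2}+Cr^2\delta^2.$$

3. For a lower bound it suffices, by density, to consider $u_l\in C_c^\infty(\Omega)$. Put

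$$\mathcal E=\sum_l\Bigl(\tfrac12\int_\Omega\phi_l^2|\nabla v_l|^2+\sum_{i,j}\int_{S_{ij}}W(v_l)\Bigr).$$

On the convex hull of $S_{i1},\dots,S_{ir}$ we have $\phi_1\ge1/(4r^2)$. By Poincaré's inequality, $v_1$ is within $r^C\sqrt{\mathcal E}$ of its mean in the $L^2$ norm of this rectangle. The lower bound on $W$ then shows that the mean is within $r^C\sqrt{\mathcal E}$ of a sign $s_i$. The same argument gives signs $s'_j$ for $v_2$.

Since $\zeta$ is bounded and Lipschitz with $\zeta(\pm1)=\pm1$, after increasing $C$ we obtain

$$\mathcal F(u)\ge\mathcal E+\frac{tJ^*}{4r^2}-tr^C\sqrt{\mathcal E}\ge\frac{tJ^*}{4r^2}-t^2r^{2C}.$$

Here $C$ does not depend on $t$ or $\delta$. Choose first $t$ and then $\delta$ as inverse powers of $r$ so that $|4r^2t^{-1}\min\mathcal F-J^*|\le\frac14$. An approximation of $\min\mathcal F$ within $\epsilon=t/(32r^2)$ then determines $J^*$. □

## 5. Discussion.

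For scalar semilinear energies on convex polygons and polyhedra, under Assumptions 2.1 and 2.2, global minimization to discretization accuracy has the same order of complexity as the solution of the Poisson equation. Nonconvexity costs a factor polynomial in $\lambda$ and independent of the mesh. The grid hierarchy is used to make the values along a whole path about as cheap as a single value, and one path per stage is enough to keep track of a global minimizer on each cube.

Theorem 3.7 is a complexity result. The exponent $q$ produced by the proof is large, the parameters depend on a priori constants, and we have not implemented the method. We have assumed exact evaluation of the discrete energies and have not analyzed quadrature or rounding errors. The analysis also relies on $H^2$ regularity and on the linearity of the principal part. Whether the linear work bound extends to general scalar integrands that are uniformly convex in $\nabla u$ remains open.
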